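# The Size of Linear Programs for Soft-Capacitated Facility Location

Claude

*Autonomous unpublished manuscript*

**Abstract**

Mahdian, Ye, and Zhang gave a 2-approximation algorithm for metric facility location with soft capacities, matching the integrality gap of an LP of size $O(N^2)$ on $N$ facilities and $N$ cities. We ask how far a different LP can lower this factor. We allow arbitrary extended formulations whose constraints do not depend on the costs. We prove that an integrality gap bounded below $3/2$, for all capacities, requires size $N^{3-o(1)}$. Without capacities, size $O(N^2)$ suffices for a gap of 1.463.

More generally, approximating the facility cost within a factor $\gamma_f\in(1,3/2)$ and the connection cost within any constant requires size $N^{t-o(1)}$, where $t=\lceil 1/(\gamma_f-1)\rceil$. This exponent is exact: for each fixed uniform capacity, size $O(N^t\log N)$ suffices, with a connection factor that depends on $t$ and the capacity. The lower bound is unconditional and extends to staircase facility costs.

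Keywords: facility location problem, soft capacities, bifactor approximation, extended formulations

## 1 Introduction

In the metric soft-capacitated facility location problem (SCFLP), every city must be connected to a facility. Connecting city $j$ to facility $i$ costs their distance $c_{ij}$. A facility that serves $k$ cities costs $f_i\lceil k/u_i\rceil$, where $u_i$ is its capacity. Capacities larger than the number of cities give the uncapacitated problem (UFLP).

Mahdian, Ye, and Zhang [15] obtained the factors 1.52 for UFLP and 2 for SCFLP. The first has since been lowered to the hardness threshold $1.463\ldots$ of Guha and Khuller [9], which is also the integrality gap of the standard LP [17, 10]. The second equals the integrality gap of the standard LP for SCFLP. The loss in facility cost comes from the bifactor reduction of [15], which replaces a staircase cost by a linear one. For costs of the form $f_i\,g(\lceil k/u_i\rceil)$ with $g$ concave, that reduction loses a factor $\rho=g(2)/g(1)$.

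It is natural to try to remove this loss with a better LP. In this paper we determine how large such an LP must be. For any integer $m\ge1$, an LP that loses less than $1+(\rho-1)/m$ on the facility cost has size $N^{m+1-o(1)}$, whatever constant it loses on the connection cost (Theorem 1). Thus an LP of polynomial size can reduce the excess $\rho-1$ by only a constant factor.

The case $\rho=m=2$ shows that no LP of subcubic size has integrality gap below $3/2$ for SCFLP. In particular, LPs of size quasi-linear in the input cannot do as well with soft capacities as without them. We know of no earlier lower bound above 1.463 for SCFLP that holds for arbitrary formulations of this size. Theorem 9 shows that the exponents are exact for SCFLP with constant uniform capacities. Table 1 summarizes the bounds.

| facility factor | connection factor | size of the LP | reference |
|---|---|---|---|
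| $2$ | $2$ | $O(N^2)$ suffices | [15] |
| $<3/2$ | any constant | $N^{3-o(1)}$ is necessary | Theorem 1 |
| $<1+1/(t-1)$ | any constant | $N^{t-o(1)}$ is necessary | Theorem 1 |
| $1+1/t$ | depends on $t,u$ | $O(N^t\log N)$ suffices for a fixed uniform capacity $u$ | Theorem 9 |

Table 1: Cost-independent LPs for SCFLP ($t\ge3$ is an integer)

The closest earlier lower bound for facility location is due to Kolliopoulos and Moysoglou [13]. They showed that with *hard* capacities, an LP in the natural variables needs exponentially many constraints to have a constant gap. Our instances follow theirs: a cluster contains one city too many. An, Singh, and Svensson [2] later gave an exponential-size LP with constant gap for hard capacities.

For arbitrary formulations, the closest work concerns matchings. Following Rothvoss [18] and Braun and Pokutta [3], Sinha [19] proved that a $(1+\epsilon)$-approximation of the matching polytope requires size $\binom{N}{\alpha/\epsilon}$, for an unspecified constant $\alpha>0$. A bound of this form says nothing about a factor near $3/2$, so we need an argument that loses nothing in the exponent.

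Our proof follows the plan of Chan, Lee, Raghavendra, and Steurer [5]. We plant a small instance at random and show that each inequality of the LP depends on few of its parts. We measure this dependence by a supermodular entropy function, in the spirit of Friedgut and Kahn [6], and obtain the exact exponent from the Kim–Vu inequality [12]. The fractional solution that fools the LP pretends to open a non-integral number of facilities, an idea used for knapsack by Grigoriev [8] and for matchings by Mathieu and Sinclair [16]. We repair its negative parts by adding a small amount of a true distribution.

Section 2 defines the model. Section 3 proves the lower bound, and Section 4 the upper bound. Section 5 lists what remains open.

## 2 Preliminaries

**Definition 1** *Let $g$ be a nondecreasing real function on the nonnegative integers with $g(0)=0$, $g(1)=1$, and $\rho:=g(2)>1$. An instance of the* staircase FLP *with capacity $u$ places $N$ facilities and $N$ cities in a metric space, possibly at common points, and gives each facility $i$ a coefficient $f_i\ge0$. A solution is a map $\phi$ from cities to facilities. Its facility cost and connection cost are*
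$$F_\phi=\sum_i f_i\,g\big(\lceil|\phi^{-1}(i)|/u\rceil\big),\qquad C_\phi=\sum_j c_{\phi(j)j}.$$
*We write $OPT$ for the minimum of $F_\phi+C_\phi$.*

The choice $g(r)=r$ gives SCFLP with uniform capacities. A concave $g$ gives a special case of the concave soft-capacitated FLP of [15].

We use the model of Braun, Pokutta, and Zink [4], with separate factors for the two costs.

**Definition 2** *Fix $g$, $u$, and $N$. A* formulation *consists of a polyhedron $\mathcal P$, a point $y_\phi\in\mathcal P$ for each solution $\phi$, and affine functions $F_{\mathcal I},C_{\mathcal I}$ for each instance $\mathcal I$, whose values at $y_\phi$ are the two costs of $\phi$ in $\mathcal I$. Its* size *is the number of inequalities that describe $\mathcal P$; equations are not counted. It is a* $(\gamma_f,\gamma_c)$-formulation *if*
$$OPT(\mathcal I)\le\gamma_fF_{\mathcal I}(y)+\gamma_cC_{\mathcal I}(y)\quad\text{for all }\mathcal I\text{ and all }y\in\mathcal P.$$

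The polyhedron and the points $y_\phi$ do not depend on the coefficients or on the metric. This holds for the standard LP and for its Sherali–Adams lifts. A formulation has integrality gap at most $\gamma$ exactly when it is a $(\gamma,\gamma)$-formulation.

We need the following concentration inequality.

**Theorem A** [12]. *Let $\mathcal Q$ be a family of $k$-element subsets of a set of $v$ independent $0/1$ variables. Let $Y$ count the members of $\mathcal Q$ in which every variable is 1. For a set $A$ of variables, put*
$$E_A=\sum_{Q\in\mathcal Q,\ Q\supseteq A}\ \prod_{X\in Q\setminus A}\Pr[X=1].$$
*Let $E'=\max_{A\ne\emptyset}E_A$ and $E=\max(E',E_\emptyset)$. There is a constant $a_k$ such that for all $\lambda>1$,*
$$\Pr\big[|Y-E_\emptyset|>a_k\sqrt{EE'}\,\lambda^k\big]\le a_ke^{-\lambda}v^{k-1}.$$

## 3 The lower bound

**Theorem 1** *Fix $g$, an integer $m\ge1$, and constants $0<\kappa<1$, $\gamma_c\ge1$, and $1\le\gamma_f<1+(\rho-1)/m$. There is a constant capacity $u$ for which every $(\gamma_f,\gamma_c)$-formulation of the staircase FLP has size $\Omega(N^{m+1-\kappa})$.*

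*For SCFLP, $u$ can be chosen independently of $\gamma_c$, and the bound holds even if the guarantee is required only for two-point metrics with $f_i\in\{0,1\}$.*

Taking $g(r)=r$ and $m=2$ gives the following.

**Corollary 2** *For all $\gamma<3/2$ and $\kappa>0$ there is a constant capacity for which every formulation of SCFLP with integrality gap at most $\gamma$ has size $\Omega(N^{3-\kappa})$.*

The proof has four parts. Section 3.1 describes the instances. Section 3.2 constructs a linear functional that is nonnegative on a class of functions that we call stable. Section 3.3 shows that every inequality of an LP induces a stable function on almost all of the instances. Section 3.4 combines these facts.

Throughout the section we put
$$c=m+1-\kappa,\qquad \tau=\frac{\kappa}{2(m+1)^2},\qquad \theta=1-(m+1)\tau,\qquad \Gamma=m+\rho-1-\gamma_fm.$$
Note that $\Gamma>0$ and $(m+1)\theta>c$.

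### 3.1 The description of the instances

Let $\ell\ge2$ be an integer and let $\eta\in(0,1]$. Both are constants that we fix later. Put $W=\lceil\rho/\eta\rceil$. For SCFLP we take $\eta=0$ and $W=1$ instead. The capacity is $u=W+\ell$.

Let $V$ be a set of *columns*, consisting of $m$ *anchor columns* and $s=m\ell+1$ *city columns*. Each column contains $n$ elements.

- An element of an anchor column consists of an *anchor* facility and $W$ *resident* cities.
- An element of a city column consists of a *movable* city and a *spare* facility.

There is one more facility, the *depot*. We take $n=\Theta(N)$ and add dummy facilities and cities until there are $N$ of each.

A *selection* $U$ chooses one element from each column. It defines an instance $\mathcal I_U$ on points $o,p_0,\ldots,p_{m+1}$. Any two of the points $p_t$ are at distance $\eta$, so they coincide when $\eta=0$. Each is at distance $D=m+\rho$ from $o$.

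- The anchor chosen from the $t$-th anchor column has coefficient 1 and lies at $p_t$, together with its residents.
- The chosen movable cities lie at $p_0$.
- The chosen spare facilities have coefficient $\rho-1$ and lie at $p_{m+1}$.
- Everything else lies at $o$, where all coefficients are 0.

**Lemma 3** *For every $U$, $OPT(\mathcal I_U)\ge m+\rho-1$.*

**Proof.** There are $mu+1$ cities away from $o$. Serving any of them from $o$ costs $D$, so assume that this does not happen. For SCFLP they then need $m+1$ openings of cost 1 each, as claimed.

In general, an open chosen anchor costs at least 1, and the residents of a closed one pay at least $W\eta\ge\rho$. So we are done if some chosen anchor is closed. Otherwise, either one of them serves more than $u$ cities, or a chosen spare facility is used. Each possibility adds at least $\rho-1$. ■

We now describe the solutions. A *block* is a nonempty subset of $V$. A *packing* $P$ is a set of pairwise disjoint blocks, and $V(P)$ denotes their union. A block is *anchored* if it consists of one anchor column and $\ell$ city columns. A *copy* of a block $B$ consists of one element from each column of $B$. We write $U[P]$ for the set of copies of the blocks of $P$ that $U$ selects.

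Every set $\sigma$ of copies defines a solution $\phi_\sigma$, as follows.

1. Discard every copy in $\sigma$ that shares an element with another copy in $\sigma$.
2. For each remaining copy of an anchored block, connect its movable cities to its anchor.
3. For each other remaining copy, connect its movable cities, if any, to the spare facility in its first city column.
4. Connect all residents to their own anchors, and all remaining cities to the depot.

Define the *slack*
$$S(U,\sigma)=\gamma_fF_{\phi_\sigma}+\gamma_cC_{\phi_\sigma}-(m+\rho-1),$$
where costs are measured in $\mathcal I_U$. Only a bounded number of cities lie away from $o$ or are served away from $o$. Hence $S$ is bounded independently of $n$.

Suppose that no copy in $\sigma$ contains an element of $U$. Then $S(U,\sigma\cup U[P])$ equals
$$S_0(P):=-\Gamma+\gamma_f\sum_{B\in P}\mathrm{price}(B)+\gamma_c\big(\eta s+(D-\eta)\,\mathrm{unc}(P)\big).\tag{1}$$
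Here $\mathrm{unc}(P)$ is the number of city columns outside $V(P)$. An anchored block has price 0. Any other block with $r$ city columns has price $(\rho-1)g(\lceil r/u\rceil)\le(\rho-1)g(m)$.

### 3.2 Deriving the test functional

**Definition 3** *A* profile *on a finite set is a supermodular function $\Phi$ on its subsets such that $\Phi(\emptyset)=0$, $\Phi\le c$, and $0\le\Phi(X\cup\{j\})-\Phi(X)\le1$ for all $X$ and $j$.*

We abbreviate $\Phi(V(P))$ to $\Phi(P)$. If $\Phi$ is a profile on $V$ and $Z\subseteq V$, then its *contraction* $X\mapsto\Phi(Z\cup X)-\Phi(Z)$ is a profile on $V\setminus Z$.

**Definition 4** *A positive function $h$ on packings is* $\delta$-stable *if there is a profile $\Phi$ on $V$ with the following property. Whenever packings $P\subseteq P'$ satisfy*
$$\Phi(P\cup Q)-\Phi(P)<(1-\tau)|Q|\quad\text{for all nonempty }Q\subseteq P'\setminus P,$$
*we have $|\ln h(P')-\ln h(P)|\le\delta$.*

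Intuitively, $\Phi(X)$ is the information that one inequality has about the columns in $X$, in units of $\ln n$. Noticing a block takes about one unit, and fewer than $m+1$ units are available.

The main part of our functional imitates a packing that has $m$ anchored blocks and a $1/\ell$ fraction of one more block. Call a block *loose* if it consists of $\ell$ city columns. Call a packing *regular* if each of its blocks is anchored or loose. A regular packing has at most $m$ blocks.

For $0\le k\le m$, let $M_k$ be the number of ordered $k$-tuples of disjoint $\ell$-sets of city columns. For a regular packing $P$ with $b$ loose blocks, put
$$z(P)=\frac1{M_{|P|}}\prod_{i=0}^{b-1}\Big(\frac1\ell-i\Big).$$
For all other packings put $z(P)=0$. For a function $h$ on packings, define
$$\hat h(P)=\sum_{Q\subseteq P}(-1)^{|P\setminus Q|}h(Q),\qquad \mathcal Z(h)=\sum_Pz(P)\hat h(P).$$

**Lemma 4** *If $|P|\le m-1$ and $j\notin V(P)$, then*
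$$z(P)=\sum_{B\ni j,\ B\cap V(P)=\emptyset}z(P\cup\{B\}).$$

**Proof.** Both sides vanish unless $P$ is regular. Let $P$ have $a$ anchored and $b$ loose blocks, and put $k=a+b$. There are $M_{k+1}/M_k$ ways to choose $\ell$ uncovered city columns. This proves the identity when $j$ is an anchor column.

If $j$ is a city column, the fraction of these choices that contain $j$ is $\ell/(s-k\ell)=1/(m-k+1/\ell)$. Each choice is either joined to one of the $m-a$ uncovered anchor columns or left loose. The right side is therefore
$$z(P)\cdot\frac{(m-a)+(1/\ell-b)}{m-k+1/\ell}=z(P).\qquad■$$

The functional $\mathcal Z$ can be negative on stable functions. We repair it using the next lemma. It is essential that $q$ does not depend on the size of the ground set.

**Lemma 5** *There is an integer $q$, depending only on $m$ and $\kappa$, with the following property. Let $\Phi$ be a profile with $\Phi(\{j\})<\theta$ for all $j$. Color its ground set independently and uniformly with $q$ colors. Then, with probability at least $1/2$, for every $k\ge1$ every union $X$ of $k$ color classes has $\Phi(X)<(1-\tau)k$.*

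**Proof.** See Appendix A. ■

Let $\pi$ be the distribution on packings given by the following two stages.

1. Choose $k\in\{0,\ldots,m\}$ uniformly, and then a uniform ordered $k$-tuple of disjoint $\ell$-sets of city columns. Choose uniformly among the ways to attach distinct anchor columns to some of these sets. The result is a regular packing.
2. Color the uncovered columns independently and uniformly with $q$ colors. Add the nonempty color classes as blocks.

The outcome covers $V$ and has at most $m+q$ blocks. The first stage produces any given regular packing $P_0$ with probability at least
$$\frac1{(m+1)^{m+1}M_{|P_0|}}.\tag{2}$$

Put $K_1=2^m\,m!\,(m+1)^{m+1}$ and $K=4(m+1)^{m+1}K_1$. For $\zeta>0$, our test functional is
$$\Lambda(h)=\mathcal Z(h)+\frac K\ell\,\mathbb E_\pi h+\zeta\sum_Ph(P).$$

**Lemma 6** *For every $\ell\ge2$ and $\zeta>0$ there is a $\delta>0$ such that $\Lambda(h)\ge0$ for all $\delta$-stable $h$.*

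**Proof.** Let $\Phi$ be the profile of $h$, and put $\psi(Q)=\Phi(Q)-\theta|Q|$. This function is supermodular on the subsets of any packing $P$. Hence the union of its maximizers over those subsets is again a maximizer, which we call $\mathrm{core}(P)$.

If $Q\subseteq P$, supermodularity shows that $\mathrm{core}(Q)\cup\mathrm{core}(P)$ is a maximizer for $P$. So $\mathrm{core}(Q)\subseteq\mathrm{core}(P)$. Consequently,
$$\mathrm{core}(Q)=\mathrm{core}(Q\setminus\{B\})\quad\text{whenever }Q\subseteq P\text{ and }B\in P\setminus\mathrm{core}(P).\tag{3}$$

Adding a nonempty set $Q\subseteq P\setminus\mathrm{core}(P)$ to $\mathrm{core}(P)$ increases $\Phi$ by less than $\theta|Q|\le(1-\tau)|Q|$. By stability, $h(P)$ is within a factor $e^\delta$ of $h(\mathrm{core}(P))$.

Let $I_{P_0}$ be the indicator function of $\{P:\mathrm{core}(P)=P_0\}$. Since $\mathcal Z$ is a fixed functional on a finite-dimensional space, we can choose $\delta\le\ln2$, independently of $h$ and $\Phi$, so that
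$$\mathcal Z(h)+\zeta\sum_Ph(P)\ \ge\ \mathcal Z(h\circ\mathrm{core})=\sum_{P_0}h(P_0)\,\mathcal Z(I_{P_0}).\tag{4}$$

Fix $P_0$ and write $I=I_{P_0}$. Both $I$ and $\hat I$ vanish on packings that do not contain $P_0$. There are three cases.

*Case 1: $P_0$ is not regular.* Then $z$ vanishes on all packings that contain $P_0$, so $\mathcal Z(I)=0$.

*Case 2: some $j\notin V(P_0)$ has $\Phi(V(P_0)\cup\{j\})-\Phi(P_0)\ge\theta$.* Adding to $P_0$ a block that contains $j$ does not decrease $\psi$. Hence $I$ vanishes on every packing that covers $j$. It follows that $\hat I(P\cup\{B\})=-\hat I(P)$ whenever $B$ contains $j$ and is disjoint from $V(P)$. Therefore
$$\mathcal Z(I)=\sum_{P:\ j\notin V(P)}\hat I(P)\Big(z(P)-\sum_{B\ni j,\ B\cap V(P)=\emptyset}z(P\cup\{B\})\Big).$$

Consider a term with $\hat I(P)\ne0$. Then $P\supseteq P_0$. Also $\mathrm{core}(P)=P$, since otherwise (3) would make the alternating sum $\hat I(P)$ vanish. Thus $\Phi(P)\ge\theta|P|$, and supermodularity gives
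$$c\ge\Phi(V(P)\cup\{j\})\ge\theta(|P|+1).$$
As $(m+1)\theta>c$, we get $|P|\le m-1$, and the term is zero by Lemma 4. So $\mathcal Z(I)=0$ in this case too.

*Case 3: $P_0$ is regular and there is no such $j$.* Give the $m$ anchor columns uniformly random disjoint $\ell$-sets of city columns. A packing $P$ of anchored blocks is contained in the result with probability $z(P)$. Hence the terms of $\mathcal Z(I)$ without loose blocks add up to the expectation of $I$ on this random packing, which is nonnegative.

Every other nonzero term has $|z(P)|\le m!/(\ell M_{|P|})$ and $|\hat I(P)|\le2^m$. At most $(m+1)^mM_k/M_{|P_0|}$ regular packings of size $k$ contain $P_0$. Summing over $k$ gives
$$\mathcal Z(I)\ge-\frac{K_1}{\ell M_{|P_0|}}.\tag{5}$$

In Case 3, Lemma 5 applies to the contraction of $\Phi$ by $V(P_0)$. If the first stage of $\pi$ produces $P_0$, then by stability the final packing has value at least $h(P_0)/2$ with probability at least $1/2$. Using (2),
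$$\mathbb E_\pi h\ge\sum_{P_0\text{ in Case 3}}\frac{h(P_0)}{4(m+1)^{m+1}M_{|P_0|}}.$$
Together with (4), (5), and the choice of $K$, this gives $\Lambda(h)\ge0$. ■

### 3.3 Analyzing a single inequality

In this subsection all parameters except $n$ are fixed. Let $\sigma$ be a random set that contains each copy of each block $B$ independently with probability $n^{1-|B|}/\ln n$. Thus $\sigma$ contains $n/\ln n$ copies of each block in expectation.

Let $b$ be any function from sets of copies to $[n^{-c},2]$, and put
$$\bar b(A)=\mathbb E_\sigma\,b(\sigma\cup A).$$
A set $J$ of $k\ge1$ copies is a *$\delta$-jump over $A$* if
$$\Big|\ln\frac{\bar b(A\cup J)}{\bar b(A)}\Big|>\delta,\qquad\text{while}\qquad\Big|\ln\frac{\bar b(A\cup J')}{\bar b(A)}\Big|\le\frac\delta{4^k}\quad\text{for all }J'\subsetneq J.$$

**Lemma 7** *For each $k\ge1$ there is a constant $e_k$ such that the following holds for every $\delta>0$ and all sufficiently large $n$. For all $b$, all $A$, and every packing $Q$ with $k$ blocks,*
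$$\Pr_U\big[U[Q]\text{ is a }\delta\text{-jump over }A\big]\le n^{-k}(\ln n)^{e_k},$$
*where $U$ is a uniformly random selection.*

**Proof.** We use induction on $k$. Let $e=\max(0,e_1,\ldots,e_{k-1})$. Divide the jumps of the form $U[Q]$ into those that increase $\bar b$ and those that decrease it, and let $\mathcal Q$ be either family. Let $Y$ count the members of $\mathcal Q$ contained in $\sigma$. Its mean is
$$\mu=(n/\ln n)^k\,\Pr_U[U[Q]\in\mathcal Q].$$
It suffices to show that $\mu<(\ln n)^{e+4k+1}$. Suppose not.

If $J\in\mathcal Q$ and $\emptyset\ne J'\subsetneq J$, the triangle inequality shows that $J\setminus J'$ is a $(\delta/2)$-jump over $A\cup J'$. By induction, the quantity $E'$ of Theorem A is therefore at most $(\ln n)^e$. Applying that theorem with $\lambda=\ln^2n$ shows that $Y=(1+o(1))\mu$, except with probability $n^{-\omega(1)}$.

Since $Y\le n^{O(1)}$ and $n^{-c}\le b\le2$, the exceptional event is negligible, and
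$$\mathbb E_\sigma[\,b(\sigma\cup A)\,Y\,]=(1+o(1))\,\mu\,\bar b(A).$$
On the other hand, the left side equals $\sum_{J\in\mathcal Q}\Pr[J\subseteq\sigma]\,\bar b(A\cup J)$. This is either at least $e^\delta\mu\bar b(A)$ or at most $e^{-\delta}\mu\bar b(A)$, a contradiction for large $n$. All estimates are uniform in $b$ and $A$. ■

**Lemma 8** *Fix $\delta>0$. For all but an $O(n^{-c})$ fraction of the selections $U$, the function $h_U(P)=\bar b(U[P])$ is $\delta$-stable. The implied constant does not depend on $b$.*

**Proof.** Put $\delta_{|V|}=\delta$ and $\delta_{k-1}=\delta_k/4^k$. Consider pairs $(P,Q)$ of packings with $Q\ne\emptyset$ and $V(P)\cap V(Q)=\emptyset$. The *pattern* of $U$ is the set of such pairs for which $U[Q]$ is a $\delta_{|Q|}$-jump over $U[P]$.

The number of patterns is constant. We may therefore ignore all patterns of probability less than $n^{-c}$. Fix any other pattern, and let $U$ be uniform among the selections that have it. For $X\subseteq V$, define
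$$\Phi(X)=|X|-\frac{H(U_X)}{\ln n},$$
where $U_X$ is the restriction of $U$ to the columns in $X$ and $H$ is entropy in natural units. Entropy is submodular, the conditional entropy of one column lies in $[0,\ln n]$, and $H(U)\ge(|V|-c)\ln n$. Hence $\Phi$ is a profile.

Let $(P,Q)$ belong to the pattern, and put $k=|Q|$. By Lemma 7, once $U_{V(P)}$ is given, $U_{V(Q)}$ has at most $n^{|V(Q)|-k}(\ln n)^{e_k}$ possible values. For large $n$, this implies
$$\Phi(P\cup Q)-\Phi(P)\ge k-o(1)\ge(1-\tau)|Q|.\tag{6}$$

Now take any $U$ with this pattern, and suppose that $P\subseteq P'$ and $|\ln h_U(P')-\ln h_U(P)|>\delta$. Choose an inclusion-minimal $Q\subseteq P'\setminus P$ with
$$|\ln h_U(P\cup Q)-\ln h_U(P)|>\delta_{|Q|}.$$
By minimality, $U[Q]$ is a $\delta_{|Q|}$-jump over $U[P]$, so (6) holds. This is the contrapositive of the condition in Definition 4. ■

### 3.4 The size of the formulation

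**Proof of Theorem 1.** We first fix the constants. We have $\mathcal Z(1)=1$, and Lemma 4 with $P=\emptyset$ gives $\mathcal Z(\mathrm{unc})=0$. The values $z(\{B\})$ of the loose blocks add up to $1/\ell$. Thus (1) gives
$$\mathcal Z(S_0)=-\Gamma+\gamma_f(\rho-1)/\ell+\gamma_c\eta s.$$

Choose $\ell\ge2$ so large that
$$\gamma_f(\rho-1)\big(1+K(m+q)g(m)\big)/\ell\le\Gamma/4.$$
This is possible because $K$ and $q$ do not depend on $\ell$. Next choose $\eta$ with $\gamma_c\eta s\le\Gamma/4$. For SCFLP we have $\eta=0$, so $u=\ell+1$ does not depend on $\gamma_c$.

A packing drawn from $\pi$ covers $V$ and has at most $m+q$ blocks. Hence $\mathbb E_\pi S_0\le\gamma_f(\rho-1)(m+q)g(m)$. For sufficiently small $\zeta>0$ we obtain
$$\Lambda(S_0)\le-\Gamma/4.\tag{7}$$
Finally, take $\delta$ from Lemma 6.

Consider a formulation of size $R$ that has the $(\gamma_f,\gamma_c)$ guarantee on the instances $\mathcal I_U$. We use the factorization argument of Yannakakis [20]. By Lemma 3, the affine function $\gamma_fF_{\mathcal I_U}+\gamma_cC_{\mathcal I_U}-(m+\rho-1)$ is nonnegative on $\mathcal P$. By Farkas' lemma, on $\mathcal P$ it is a nonnegative combination of the constant 1 and the slacks of the $R$ inequalities. Evaluating at $y_{\phi_\sigma}$ gives
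$$S(U,\sigma)=\sum_{r=0}^Ra_r(U)\,b_r(\sigma),\qquad a_r,b_r\ge0.$$
Omit the terms with $b_r\equiv0$, and scale the others so that $\max b_r=1$. Since $S$ is bounded, $a_r(U)=O(1)$.

Put $h_{r,U}(P)=\mathbb E_\sigma\,b_r(\sigma\cup U[P])$. Apply Lemmas 8 and 6 to $b_r+n^{-c}$. They show that $\Lambda(h_{r,U})\ge-O(n^{-c})$ for all but an $O(n^{-c})$ fraction of the selections. For the exceptional selections, $\Lambda(h_{r,U})\ge-O(1)$. Therefore
$$\mathbb E_U\sum_ra_r(U)\,\Lambda(h_{r,U})\ge-O\big((R+1)n^{-c}\big).\tag{8}$$

For each $U$, the probability that some copy in $\sigma$ contains an element of $U$ is $O(1/\ln n)$. So, uniformly in $U$ and $P$,
$$\sum_ra_r(U)h_{r,U}(P)=\mathbb E_\sigma\,S(U,\sigma\cup U[P])=S_0(P)+o(1).$$
By (7), the left side of (8) is at most $-\Gamma/4+o(1)$. Hence $R=\Omega(n^c)=\Omega(N^{m+1-\kappa})$. ■

## 4 The upper bound

We now show that the exponent in Theorem 1 cannot be increased for SCFLP when $m\ge2$.

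**Theorem 9** *For all integers $t\ge3$ and $u\ge1$ there is a constant $\gamma_c=\gamma_c(t,u)$ such that SCFLP with uniform capacity $u$ has a $(1+1/t,\gamma_c)$-formulation of size $O(N^t\log N)$. The implied constant depends on $t$ and $u$.*

The formulation uses color coding [1], which Kaibel, Pashkovich, and Theis [11] applied to extended formulations. The rounding grows a forest, as in Goemans and Williamson [7]. It rounds up the number of facilities at a loss only in large groups, an idea also used by Li [14].

### 4.1 The description of the formulation

In each solution, divide the cities of every facility, by a fixed rule, into the minimum number of *stars* of size at most $u$. Let $S_j$ be the star that contains city $j$. Put
$$w_j=1/|S_j|,\qquad s_{jj'}=\mathbf 1[j'\in S_j].$$

Fix $O(\log N)$ colorings of the cities with $tu$ colors, such that every set of at most $tu$ cities is colored injectively by one of them. Random colorings have this property by a union bound. Under a coloring $\chi$, the *view* of a set of cities consists of its partition according to stars, together with the pair $(|S_j|,\chi(S_j))$ for each of its members $j$.

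The coordinates of $y_\phi$ are the indicators of the following events.

1. A given set of at most $t$ cities has a given view under a given coloring.
2. $\phi(j)=i$ and $|S_j|=r$, for given $i,j,r$.
3. $\phi(j)=i$ and $j'\in S_j$, for given $i,j,j'$.

Let $\mathcal P$ be the set of nonnegative points in the affine hull of the points $y_\phi$. Its size is $O(N^t\log N)$. Both $C_\phi$ and $F_\phi=\sum_jf_{\phi(j)}w_j$ are linear in the coordinates of the second kind.

Fix $y\in\mathcal P$, and write $y=\sum_\phi\lambda_\phi y_\phi$ with real coefficients that sum to 1. For a function $h$ of solutions, put $\tilde{\mathbb E}h=\sum_\phi\lambda_\phi h(\phi)$. On functions of the view of any fixed set of at most $t$ cities, $\tilde{\mathbb E}$ is an ordinary expectation. In particular, $\tilde{\mathbb E}w_j\ge1/u$.

For a set $T$ of cities, let $\mathrm{cut}(T)=\sum_{j\in T,\,j'\notin T}\tilde{\mathbb E}s_{jj'}$.

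**Lemma 10** *There is an $\epsilon=\epsilon(t,u)>0$ such that every nonempty $T$ with $|T|<tu$ and $\mathrm{cut}(T)\le\epsilon$ satisfies*
$$\Big(1+\frac1t\Big)\sum_{j\in T}\tilde{\mathbb E}w_j\ge\lceil|T|/u\rceil.$$

**Proof.** Implied constants depend only on $t$ and $u$. Put $k=\lceil|T|/u\rceil\le t$. Order the cities, and choose a coloring $\chi$ that is injective on $T$. For $j\in T$, let
$$B_j=\{j'\in T:\chi(j')\in\chi(S_j)\}.$$
This set contains $j$ and is determined by the view of $j$.

For $j,j'\in T$, the functions $o_j=|S_j|-|B_j|$ and $e_{jj'}=\mathbf 1[j'\in B_j]-s_{jj'}$ are nonnegative, and
$$o_j+\sum_{j'\in T}e_{jj'}=\sum_{j'\notin T}s_{jj'}.$$
Hence $\tilde{\mathbb E}o_j$ and $\tilde{\mathbb E}e_{jj'}$ are at most $\epsilon$.

Say that $j$ and $j'$ *conflict* if $B_j$ and $B_{j'}$ differ but have a common element $j''$. Then $j$ and $j'$ lie in different stars, so $e_{jj''}+e_{j'j''}\ge1$. This implication involves only three cities. Summing over $j''\in T$ shows that the indicator of a conflict between $j$ and $j'$ has $\tilde{\mathbb E}$-value $O(\epsilon)$.

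Let $L_j=\mathbf 1[j=\min B_j]$. If $j\in B$ and $B_{\min B}=B$, then either $B_j=B$ or $j$ conflicts with $\min B$. Since $w_j\ge1/|B_j|-o_j$, we get
$$\sum_{j\in T}\tilde{\mathbb E}w_j\ \ge\sum_{\emptyset\ne B\subseteq T}\frac1{|B|}\sum_{j\in B}\tilde{\mathbb E}\,\mathbf 1[B_j=B]-O(\epsilon)\ \ge\ \sum_{j\in T}\tilde{\mathbb E}L_j-O(\epsilon).\tag{9}$$

For $a=1,\ldots,k$, let $j_a$ be the smallest city of $T$ outside $B_{j_1}\cup\cdots\cup B_{j_{a-1}}$. It exists because $(k-1)u<|T|$. Let $\omega$ range over the $O(1)$ possible values of $(B_{j_1},\ldots,B_{j_{k-1}})$. Each $\omega$ determines $j_1,\ldots,j_k$. Its indicator $\mathbf 1_\omega$ depends on the view of $k-1$ cities, and these indicators sum to 1.

If $\omega$ occurs and $L_{j_a}=0$, then $\min B_{j_a}$ belongs to some $B_{j_b}$ with $b<a$. So $j_a$ and $j_b$ conflict. Every product below depends on the view of at most $k$ cities, and therefore
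$$\sum_{j\in T}\tilde{\mathbb E}L_j=\sum_\omega\sum_{j\in T}\tilde{\mathbb E}[\mathbf 1_\omega L_j]\ge\sum_\omega\sum_{a=1}^k\tilde{\mathbb E}[\mathbf 1_\omega L_{j_a}]\ge k-O(\epsilon).$$
For small $\epsilon$, (9) now gives $\sum_{j\in T}\tilde{\mathbb E}w_j\ge k-1/(t+1)$, which implies the lemma. ■

### 4.2 Rounding

**Proof of Theorem 9.** Let $F$ and $C$ be the two costs at $y$, and let $d$ denote the metric. Put $D_j=\sum_{j'}d(j,j')\,\tilde{\mathbb E}s_{jj'}$. The triangle inequality, applied to the coordinates of the third kind, gives
$$\sum_jD_j\le2\sum_j\tilde{\mathbb E}\big[c_{\phi(j)j}|S_j|\big]\le2uC.$$
Let $\beta_j=\min_i(f_i+uc_{ij})$. Then $|\beta_j-\beta_{j'}|\le u\,d(j,j')$. The coordinates of the second kind give
$$\sum_j\beta_j\,\tilde{\mathbb E}w_j\le F+uC.$$

We grow a forest on the cities, starting with no edges. While some component $T$ has $|T|<tu$ and $\mathrm{cut}(T)>\epsilon$, add a shortest edge that leaves $T$. Its length is at most $\sum_{j\in T}D_j/\epsilon$. A city belongs to such a component in at most $tu$ steps, so the final forest has length at most $2tu^2C/\epsilon$.

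Consider a final component $T$ whose tree has length $\mathrm{len}(T)$. Take a tour of $T$ of length at most $2\,\mathrm{len}(T)$. Starting at a uniformly random city, cut the tour into $\lceil|T|/u\rceil$ consecutive groups, all but the last of size $u$. Serve each group from one opening of the facility that attains $\beta_j$ for its first city $j$. The expected cost is at most
$$\lceil|T|/u\rceil\cdot\frac1{|T|}\sum_{j\in T}\beta_j+2u\,\mathrm{len}(T).$$

If $|T|\ge tu$, we use $\lceil|T|/u\rceil\le(1+1/t)|T|/u$ and $\tilde{\mathbb E}w_j\ge1/u$. Otherwise we use Lemma 10, together with the fact that the average of $\beta_j$ over $T$ exceeds its minimum by at most $u\,\mathrm{len}(T)$. In both cases the expected cost is at most
$$\Big(1+\frac1t\Big)\sum_{j\in T}\beta_j\,\tilde{\mathbb E}w_j+(t+2)u\,\mathrm{len}(T).$$
Summing over the components yields
$$OPT\le\Big(1+\frac1t\Big)F+\Big(2u+\frac{2t(t+2)u^3}{\epsilon}\Big)C.\qquad■$$

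## 5 Conclusion

Let $1<\gamma_f<3/2$ and $t=\lceil1/(\gamma_f-1)\rceil$. Theorem 9 and Theorem 1 with $m=t-1$ show that $t$ is the exact exponent needed to attain facility factor $\gamma_f$ and a constant connection factor for all constant uniform soft capacities. In particular, no cost-independent LP of subcubic size can lower the factor 2 of [15] below $3/2$.

Several questions remain. The connection factor in Theorem 9 is large, so that theorem does not improve the overall approximation ratio. We leave the best integrality gap of a subcubic formulation between $3/2$ and 2, and we do not know whether a larger polynomial size suffices to approach 1.463. Our lower bound does not cover semidefinite programs, LPs whose constraints depend on the metric, or general polynomial-time algorithms.

## A Proof of Lemma 5

**Proof.** Implied constants depend only on $m$ and $\kappa$. If $k\ge m+1$, then $(1-\tau)k>c$ and there is nothing to prove.

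Fix $1\le k\le m$ and a set of $k$ colors. The union $X$ of their classes contains each element independently with probability $p=k/q$. We will show that
$$\Pr[\Phi(X)\ge(1-\tau)k]=O(p^{k+1}).\tag{10}$$
A union bound over $k$ and over the at most $q^k$ sets of colors then gives failure probability $O(1/q)$, which proves the lemma.

Order the ground set. Let $v_j$ be the increase in $\Phi$ when $j$ is added to the set of all its predecessors. Then $0\le v_j\le1$ and $\sum_jv_j\le m+1$. By supermodularity,
$$\Phi(X)\le\sum_{j\in X}v_j.\tag{11}$$
In particular, the expected value of any profile on a random set of density $p$ is at most $(m+1)p$.

Let $G=\{j:v_j\ge1/(4m)\}$, so that $|G|\le4m(m+1)$. The sets $Z=X\cap G$ and $Y=X\setminus G$ are independent. We split the event in (10) according to $|Z|$.

*Case $|Z|\ge k+1$.* This has probability at most $(|G|p)^{k+1}$.

*Case $|Z|=k$.* This has probability at most $(|G|p)^k$. The hypothesis on singletons gives
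$$\Phi(Z)<\theta+k-1\le(1-\tau)k-\tau.$$
So the event in (10) requires $\Phi(Z\cup Y)-\Phi(Z)\ge\tau$. Given $Z$, the left side is a profile on the complement of $G$, evaluated at $Y$. By Markov's inequality, the conditional probability is at most $(m+1)p/\tau$.

*Case $|Z|\le k-1$.* By (11), the event in (10) requires $\sum_{j\in Y}v_j\ge1-k\tau\ge1/2$. Removing up to $k$ elements from $Y$ then leaves weight at least $1/4$. Hence the sum of $v_{j_1}\cdots v_{j_{k+1}}$, over ordered tuples of distinct elements of $Y$, is at least $4^{-(k+1)}$. The expectation of this sum is at most $((m+1)p)^{k+1}$. By Markov's inequality, this case contributes at most $(4(m+1)p)^{k+1}$.

Adding the three cases proves (10). ■
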